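# A Sum Formula for Tangent Cones in Inverse Linear Programming

Claude

*Autonomous unpublished manuscript*

**Summary.** Let the right hand side and the objective vector of a linear program range over affine sets, and consider the search for an optimal solution nearest to a given point. At a feasible point, the tangent cone of this bilevel problem is a finite union of polyhedral cones $T_I$. Dempe and Lohse proved that, under a full rank condition, its convex hull is the tangent cone of one relaxed problem. We give a shorter proof. Under the same condition $T_I+T_J=T_{I\cap J}$, which follows from one linear system and one subtraction, and their theorem is this identity applied repeatedly.

## 1 Introduction

Let $A\in\mathbb R^{m\times n}$, and write $\Psi(b,c)$ for the set of maximizers of $c^\top x$ subject to $Ax=b$, $x\ge 0$. The admissible parameters form the affine sets

$$\mathcal B=\{b\in\mathbb R^m: Bb=\tilde b\},\qquad \mathcal C=\{c\in\mathbb R^n: Cc=\tilde c\}.$$

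Given $x^0\in\mathbb R^n$ and a seminorm $\|\cdot\|$, put $f(x)=\|x-x^0\|$. The inverse problem is

$$\min\{f(x): x\in F\},\qquad F=\bigcup_{b\in\mathcal B,\ c\in\mathcal C}\Psi(b,c). \tag{1}$$

Dempe and Lohse [4] studied (1) without requiring $x^0\in F$, in contrast to the setting of Ahuja and Orlin [1]. Their main result [4, Theorem 2] describes the convex hull of the tangent cone to $F$ at a point $\bar x$, provided that the columns $A_i$ of $A$ with $\bar x_i>0$ span $\mathbb R^m$. Their proof solves a separate linear system for each relaxed active index, with a special right hand side for the first system. It then adds the solutions, corrects the first one by a kernel vector, and selects a piece of the tangent cone for each of them.

The proof in this note uses the rank condition for the same purpose as [4], namely to complete a vector whose active components are prescribed. The difference is that we prove an identity for two arbitrary index sets. Only one vector has to be constructed, and the other summand is the remainder. The family of systems, the correction and the selection of pieces are no longer needed.

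That linear independence removes the combinatorial part of optimality conditions is well known for complementarity and disjunctive constraints, see [5, 7, 8]. In particular, Benko and Gfrerer work with two convex pieces of a tangent cone in [2], and with finitely many in [3, Theorem 3], where they compare the multipliers of the pieces. That approach computes polar cones. To obtain the convex hull from it one needs Farkas' lemma, the bipolar theorem and the closedness of the hull. The proof below uses none of these.

Sections 2 and 3 introduce the objects of [4]. The main result is Theorem 1 in Section 4. Its proof needs only the definitions and the fact that the index family is nonempty.

## 2 Reformulation via Complementary Slackness

Collect the dual slack vectors of all admissible objectives in the polyhedron

$$S=\{A^\top y-c:\ y\in\mathbb R^m,\ Cc=\tilde c\}\cap\mathbb R^n_+ .$$

By linear programming duality, a point $x\ge0$ with $Ax=b$ belongs to $\Psi(b,c)$ exactly when some $y$ satisfies $A^\top y\ge c$ and $x^\top(A^\top y-c)=0$. Eliminating $b$ gives

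$$x\in F\iff x\ge0,\quad BAx=\tilde b,\quad x^\top s=0\ \text{ for some } s\in S. \tag{2}$$

A point $\bar x\in F$ is called *locally optimal* if it minimizes $f$ on $F\cap U$ for some neighborhood $U$ of $\bar x$.

## 3 Tangent Cones and Local Optimality

Fix $\bar x\in F$ and write $\operatorname{supp}s=\{i:s_i\neq0\}$. The index sets of [4] are

- $I(\bar x)=\{i:\bar x_i=0\}$,
- $\mathcal I(\bar x)=\{\operatorname{supp}s:\ s\in S,\ \operatorname{supp}s\subseteq I(\bar x)\}$,
- $I^0(\bar x)=\bigcap_{I\in\mathcal I(\bar x)}I$.

The family $\mathcal I(\bar x)$ is finite, and it is nonempty by (2). To every subset $I\subseteq I(\bar x)$, whether it lies in this family or not, we assign the convex cone

$$T_I=\{d:\ BAd=0,\quad d_i\ge0\ \ \forall i\in I(\bar x),\quad d_i=0\ \ \forall i\in I\}.$$

The tangent cone and the relaxed tangent cone of [4] are then

$$T(\bar x)=\bigcup_{I\in\mathcal I(\bar x)}T_I,\qquad T_R(\bar x)=T_{I^0(\bar x)}.$$

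Shrinking $I$ can only enlarge $T_I$. Hence $T_R(\bar x)$ is a convex cone containing $T(\bar x)$, and so

$$\operatorname{conv}T(\bar x)\subseteq\operatorname{cone}T(\bar x)\subseteq T_R(\bar x), \tag{3}$$

where $\operatorname{cone}$ denotes the convex conical hull.

The next criterion comes from [4, Lemmas 1 and 2] and explains the interest in $T(\bar x)$. It is used only for Corollary 2, and we include a proof for completeness. Here $f'(\bar x;d)$ is the directional derivative of the convex function $f$.

**Lemma 1.** *The point $\bar x$ is locally optimal if and only if $f'(\bar x;d)\ge0$ for all $d\in T(\bar x)$.*

*Proof.* Let $d\in T_I$ with $I=\operatorname{supp}s\in\mathcal I(\bar x)$, $s\in S$. For small $t>0$ the point $\bar x+td$ satisfies (2) with this $s$. Thus local optimality gives $f'(\bar x;d)\ge0$.

For the converse, take $U=\{x:x_i>0\ \ \forall i\notin I(\bar x)\}$. Let $x\in F\cap U$ and choose $s$ as in (2). Since $x$ vanishes on $\operatorname{supp}s$, we have $\operatorname{supp}s\in\mathcal I(\bar x)$ and $x-\bar x\in T_{\operatorname{supp}s}$. By convexity, $f(x)\ge f(\bar x)+f'(\bar x;x-\bar x)\ge f(\bar x)$. □

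## 4 A Sum Formula for the Tangent Cones

The full rank condition of [4] reads

$$\operatorname{span}\{A_i:\ i\notin I(\bar x)\}=\mathbb R^m. \tag{FRC}$$

Formula (5) below is [4, Theorem 2].

**Theorem 1.** *If $\bar x\in F$ satisfies (FRC), then*

$$T_I+T_J=T_{I\cap J}\qquad\text{for all } I,J\subseteq I(\bar x), \tag{4}$$

*and consequently*

$$\operatorname{conv}T(\bar x)=\operatorname{cone}T(\bar x)=T_R(\bar x). \tag{5}$$

*Proof.* The convex cone $T_{I\cap J}$ contains $T_I$ and $T_J$, hence their sum. Conversely, let $d\in T_{I\cap J}$. Put

$$v_i=d_i\quad(i\in I),\qquad v_i=0\quad(i\in I(\bar x)\setminus I),$$

and use (FRC) to choose the other components of $v$ so that $Av=0$. Both $v$ and $d-v$ lie in $\ker BA$ and are nonnegative on $I(\bar x)$. The vector $d-v$ vanishes on $I$. The vector $v$ vanishes on $J\setminus I$ by definition, and on $J\cap I$ because $d$ does. Thus $d=(d-v)+v\in T_I+T_J$, which proves (4).

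Applying (4) to the members of $\mathcal I(\bar x)$ in turn gives

$$T_R(\bar x)=\sum_{I\in\mathcal I(\bar x)}T_I\subseteq\operatorname{conv}T(\bar x),$$

since a sum $d^1+\dots+d^N$ of vectors in the cone $T(\bar x)$ is the average of $Nd^1,\dots,Nd^N$. Together with (3) this is (5). □

The same proof works under a weaker hypothesis.

**Corollary 1.** *Formula (5) holds at every $\bar x\in F$ with*

$$BA_j\in\operatorname{span}\{BA_i:\ i\notin I(\bar x)\}\qquad\forall j\in I(\bar x)\setminus I^0(\bar x). \tag{6}$$

*Proof.* To derive (5) we used (4) only for sets $I,J\supseteq I^0(\bar x)$. For such sets $d$ vanishes on $I^0(\bar x)$, and so does $v$. By (6), the components of $v$ outside $I(\bar x)$ can therefore be chosen with $BAv=0$. This is the only consequence of $Av=0$ that the proof needs. □

We also recover the optimality test of [4, Corollary 3]. The rank condition is not repeated in the statement given there. We assume it, or (6), explicitly and make no complexity claim without it.

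**Corollary 2.** *Let $\bar x\in F$ satisfy (FRC) or (6). Let $f$ be differentiable at $\bar x$, and let $g$ be a positive multiple of $\nabla f(\bar x)$. Then $\bar x$ is locally optimal if and only if the linear system*

$$d\in T_R(\bar x),\qquad g^\top d\le-1 \tag{7}$$

*has no solution. If $A,B,C,\tilde b,\tilde c,\bar x$ and $g$ are given as rational input, this can be decided in polynomial time.*

*Proof.* By Lemma 1, local optimality means that $g^\top d\ge0$ on $T(\bar x)$, or equivalently on $\operatorname{conv}T(\bar x)=T_R(\bar x)$. Since $T_R(\bar x)$ is a cone, this says that (7) is unsolvable.

An index $j\in I(\bar x)$ lies outside $I^0(\bar x)$ exactly when some $s\in S$ vanishes at $j$ and at all $i\notin I(\bar x)$. This is a linear feasibility problem in $(y,c)$. Hence at most $n$ such problems determine $T_R(\bar x)$, and one more decides (7). Feasibility of a rational system of linear inequalities can be decided in polynomial time [6]. □

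*Example 1.* The rank hypothesis cannot simply be deleted from Theorem 1, and (6) is strictly weaker than (FRC). Take $A=(1\ \ {-1})$, $\mathcal C=\{(-1,0)^\top\}$, $\tilde b=0$ and $\bar x=0$, so that (FRC) fails. Here $S$ is the segment between the two unit vectors. Therefore $\mathcal I(\bar x)=\{\{1\},\{2\},\{1,2\}\}$ and $I^0(\bar x)=\emptyset$.

For $B=(1)$ we get $T(\bar x)=\{0\}$ and $T_R(\bar x)=\{d:d_1=d_2\ge0\}$, so (5) is false. For $B=(0)$ condition (6) holds. Then $T(\bar x)$ consists of the two nonnegative half-axes, and its convex hull is $T_R(\bar x)=\mathbb R^2_+$.
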